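# Sharp regularization thresholds for the Best Response flow in mean-field policy optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much KL regularization the Best Response flow needs in order to converge globally for Markov Decision Processes with mean-field softmax policies. Costs and activations are bounded by one, and the worst case is taken over the process, the network and the reference measure. Let $H$ be the effective horizon, $\tau$ the weight of the policy entropy, $n$ a bound on the number of states and $T$ a bound on the mixing time of every policy. The sufficient condition of Lascu and Majka is of order $H^3$. We prove that the critical regularization is $(1+\tau)H\min\{H,n^2,T\}$, up to universal factors. For $\tau=0$ and unrestricted mixing we also find the constants: the threshold is asymptotic to $\frac{4}{3\sqrt3}n^2H$ when $n^2\ll H$, and to $\sqrt{8/(\pi e)}\,H^2$ when $n^2\gg H\gg1$. In that setting, any fixed factor below the threshold allows the flow to be trapped at suboptimality of order $H$. For $\tau=0$, zero-sum Markov games have the same threshold for all learning rates. Finally, with regularization $H^{2-\varepsilon}$, approximating the optimal value is NP-hard.

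## 1 Introduction

We ask how small the parameter $\sigma>0$ can be in the policy optimization problem

$$\min_{\nu\in\mathcal P_1(\mathbb R^d)}F^\sigma(\nu),\qquad F^\sigma(\nu):=F(\nu)+\sigma\operatorname{KL}(\nu|\xi),\qquad F(\nu):=V_\tau^{\pi_\nu}(\gamma).\tag{1}$$

Here $V^\pi_\tau(\gamma)$ is the entropy-regularized cost of a Markov Decision Process (MDP) with discount factor $\delta$, and $\xi$ is a reference measure. The policy is the softmax of a mean-field network:

$$\pi_\nu(\mathrm da|s)\propto e^{f_\nu(s,a)}\eta(\mathrm da),\qquad f_\nu(s,a):=\int f(\theta,s,a)\,\nu(\mathrm d\theta).$$

The functional $F$ is not convex. Lascu and Majka [1] solve (1) with the Best Response flow, which Chen, Ren and Wang [3] had introduced for mean-field optimization:

$$\dot\nu_t=\alpha(\Psi_\sigma[\nu_t]-\nu_t),\qquad\Psi_\sigma[\nu](\mathrm d\theta)\propto\exp\Big(-\frac1\sigma\frac{\delta F}{\delta\nu}(\nu,\theta)\Big)\xi(\mathrm d\theta).\tag{2}$$

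They show that $\Psi_\sigma$ contracts the Wasserstein distance $\mathcal W_1$ when $\sigma$ is large. Write $H:=(1-\delta)^{-1}$. If $\eta$ is a probability measure and the cost and activation have supremum norm one, their condition [1, Theorem 2.3 and Proposition E.3] requires

$$\sigma>(1+2\tau)\Big(4H^2+5e(e+1)H^3\,|f|_{\mathfrak C^1}\int|\theta|\,\xi(\mathrm d\theta)\Big),\tag{3}$$

where $|f|_{\mathfrak C^1}$ bounds $f$ and $\nabla_\theta f$. The convergence result for the Wasserstein gradient flow in [2] also needs a large $\sigma$. Since $\sigma$ biases the solution towards $\xi$, it matters how much of (3) is necessary.

The answer comes from a random walk. Changing the logits by $m$ gives the running sum of the actions a drift of order $m$. A drift of order $R^{-1/2}$ can be detected in $R$ steps by a counter with $\sqrt R$ states. An MDP that can run such a counter changes its value by order $H$ across a window of width $R^{-1/2}$, which creates curvature $HR$. The discount factor, the number of states and the mixing time each limit $R$. We show that no MDP does substantially worse.

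### 1.1 Zero-sum Markov games

The method of [1] also covers two-player zero-sum Markov games. There the sufficient condition has the same cubic dependence on $H$, and it deteriorates with the ratio of the players' learning rates [1, Theorem 3.3]. We show that both features can be removed.

### 1.2 Our contribution

All thresholds below are worst-case thresholds for costs and activations bounded by one.

- Theorem 2.4 shows that the critical regularization has order $(1+\tau)H\min\{H,n^2,T\}$, for all values of the four parameters.
- For $\tau=0$, Theorem 2.3 identifies it exactly as an extremal curvature. With no restriction on mixing, Theorem 2.5 gives its leading constant on both sides of $n^2\asymp H$, and Corollary 2.6 shows that the failure below the threshold has size of order $H$.
- Theorem 2.7 shows that, unless $\mathrm P=\mathrm{NP}$, the exponent $2$ cannot be lowered for any polynomial-time method of approximating the optimal value.
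- Theorem 3.2 extends the threshold to Markov games with arbitrary learning rates. It is exact when the policy entropies are absent.

## 2 Assumptions and main results for Markov Decision Processes

### 2.1 Notation and main results

We write $\|h\|$ for the total mass of $|h|$, so that Pinsker's inequality reads $\|\nu-\nu'\|^2\le2\operatorname{KL}(\nu|\nu')$. The letters $C,C_0,C_1$ denote universal constants.

An MDP consists of Polish spaces $S$ and $A$, a transition kernel $P$, a measurable cost $c$, an initial law $\gamma$ and a probability measure $\eta$ on $A$. Let $B_b(S\times A)$ be the space of bounded measurable functions. For $\varphi\in B_b(S\times A)$, put

$$\ell^\varphi(s,a):=\varphi(s,a)-\log\int e^{\varphi(s,a')}\eta(\mathrm da'),\qquad\pi^\varphi(\mathrm da|s):=e^{\ell^\varphi(s,a)}\eta(\mathrm da).$$

With $\mathbb E^\varphi$ the expectation over trajectories of $\pi^\varphi$ started from $\gamma$, define

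$$\mathcal V_\tau(\varphi):=\sum_{k\ge0}\delta^k\,\mathbb E^\varphi\big[(c+\tau\ell^\varphi)(s_k,a_k)\big].$$

Thus $F(\nu)=\mathcal V_\tau(f_\nu)$. The MDP *mixes in $T$ steps* if $\|P_\pi^T(\cdot|s)-P_\pi^T(\cdot|s')\|\le1$ for all states $s,s'$ and all stationary policies $\pi$.

Fix $\delta\in[0,1)$, $\tau\ge0$, $\alpha>0$ and $n,T\in\{1,2,\dots,\infty\}$, where $\infty$ means no restriction. Set

$$R:=\min\{H,n^2,T\}.$$

**Assumption 2.1.** The MDP has at most $n$ states, mixes in $T$ steps, and satisfies $|c|\le1$.

**Assumption 2.2.** The activation $f$ is measurable with $|f|\le1$, and $\xi\in\mathcal P_1(\mathbb R^d)$.

An *instance* is a choice of MDP, $d$, $f$ and $\xi$ satisfying both assumptions. The *critical regularization* $\sigma_c$ is the supremum of the values of $\sigma$ for which, in some instance and from some $\nu_0\in\mathcal P_1(\mathbb R^d)$, the flow (2) fails to converge in $\mathcal W_1$ to a global minimizer.

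Our examples fail in a robust way. A *trap of depth $\Delta>0$* is a $\mathcal W_1$-closed set with non-empty interior which is invariant under (2) and on which $F^\sigma\ge\inf F^\sigma+\Delta$.

The relevant extremal quantity is

$$\Lambda:=\sup\big\{-D^2\mathcal V_0(0)[g,g]\ :\ \text{MDPs satisfying Assumption 2.1},\ \|g\|_\infty\le1\big\}.\tag{4}$$

**Theorem 2.3 (Curvature determines the threshold).**

(i) Let $\sigma>(1+2\tau)\Lambda$ and $\omega:=1-(1+2\tau)\Lambda/\sigma$. In every instance, $\Psi_\sigma$ has a unique fixed point $\nu^*$, and it is the unique minimizer of (1). For every $\nu_0\in\mathcal P_1(\mathbb R^d)$ there is $K<\infty$ such that

$$\|\nu_t-\nu^*\|+\mathcal W_1(\nu_t,\nu^*)\le Ke^{-\alpha\omega t/2}\qquad(t\ge0).$$

(ii) If $0<\sigma<\Lambda-\tau H$, some instance with $d=1$ has a trap.

In particular, $\sigma_c=\Lambda$ when $\tau=0$.

In all our examples, $f$ is smooth in $\theta$ with bounded gradient, and $\xi$ is a bounded tilt of a Gaussian. They therefore satisfy the regularity assumptions of [1].

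**Theorem 2.4 (Order of the threshold).** For all $\delta,\tau,n,T$,

$$C^{-1}(1+\tau)HR\le\sigma_c\le29(1+2\tau)HR.$$

For every $\sigma$ below the lower bound, some instance has a trap.

The linear growth in $\tau$ observed in [1, Remark E.4] is thus unavoidable. For the leading constants, set

$$\kappa_0:=\frac4{3\sqrt3}\approx0.770,\qquad\kappa_\infty:=\sqrt{\frac8{\pi e}}\approx0.968.$$

**Theorem 2.5 (Exact constants).** Let $\tau=0$ and $T=\infty$.

(i) If $n=1$, then $\sigma_c=\kappa_0H$. More generally, whenever $n^2\le H$,

$$\kappa_0-C\Big(\frac{n^2}H\Big)^{1/6}\le\frac{\sigma_c}{n^2H}\le\kappa_0.$$

(ii) If $H\to\infty$ and $n^2/H\to\infty$, with $n=\infty$ allowed, then $\sigma_c/H^2\to\kappa_\infty$.

One-state MDPs belong to every class, so $\Lambda\ge\kappa_0H$. Theorem 2.3 then gives $|\sigma_c/\Lambda-1|\le2\tau$, and the same leading constants hold as $\tau\to0$.

**Corollary 2.6 (Depth of the traps).** Let $\tau=0$, $T=\infty$ and $\sigma=(1-\varepsilon)\sigma_c$ with $\varepsilon\in(0,1)$. Some instance has a trap of depth $\varepsilon^3H/C$. Its Lipschitz constant of $f$ and first moment of $\xi$ are bounded in terms of $\varepsilon$ alone.

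Since $|F|\le H$ here, this depth is a fixed fraction of the range of possible costs.

Theorem 2.4 also shows what a worst-case guarantee costs. Any minimizer satisfies $\sigma\operatorname{KL}(\nu^*|\xi)\le F(\xi)-F(\nu^*)\le2(1+\tau)H$. By Pinsker's inequality, $\sigma\ge\sigma_c$ therefore forces

$$\|f_{\nu^*}-f_\xi\|_\infty\le CR^{-1/2}.$$

For large $R$, the learned policy is uniformly close to the policy of the reference measure.

### 2.2 Other algorithms

**Theorem 2.7 (Hardness below the threshold).** Fix $\varepsilon\in(0,2]$ and $\tau\ge0$. It is NP-hard to approximate $\inf F^\sigma$ within $H/200$ on explicitly given finite MDPs with $\sigma\ge H^{2-\varepsilon}$ and $H$ written in unary. This holds with two actions $a=\pm1$, costs in $\{0,1\}$, a standard Gaussian $\xi$, and an activation equal at each state to $0$ or to $\tanh(a\theta_i)$ for some $i$.

### 2.3 Comparison to earlier bounds

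The closest upper bound is the smoothness estimate of order $H^2$ due to Yuan, Gower and Lazaric [5]. Their argument uses the orthogonality of the scores along a trajectory, and in our notation it gives $\Lambda\le2H^2$. The step from $H^3$ to $H^2$ in the sufficient condition rests on that idea. To our knowledge, the matching examples, the dependence on $n$ and $T$, and the constants $\kappa_0$ and $\kappa_\infty$ are new.

The competition between negative curvature and temperature is the classical Curie–Weiss mechanism. Wang and Chizat [7, Proposition 3.4] use it to study instability of mean-field Langevin dynamics. Frikha and Haouas [8, Example 2.2] compute a sharp convexity threshold for one mean-field control model. Our task is to maximize the curvature over all MDPs.

The Lyapunov functions we use come from [3, 4]. Lemma C.2 builds on the use of Cramer's rule by Müller and Montúfar [6] to bound the rational degree of the value. The clause-checking MDP behind Theorem 2.7 follows a standard pattern from partially observable control [10], with majority votes added to keep the KL cost low.

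We do not determine the leading constant when $n^2\asymp H$, when the mixing constraint is active, or for fixed $\tau>0$. A particular network or reference measure may also need far less regularization than the worst one.

## 3 Assumptions and main results for Markov games

A second player now chooses actions $b$ using a softmax policy with activation $\bar f$, parameter law $\mu$ and reference measure $\rho$. For logits $\varphi$ and $\psi$, the cost of one step is

$$c(s,a,b)+\tau_1\ell^\varphi(s,a)-\tau_2\ell^\psi(s,b),\qquad\tau_1,\tau_2\ge0.$$

Let $\mathcal V(\varphi,\psi)$ be the expected discounted cost and $F(\nu,\mu):=\mathcal V(f_\nu,\bar f_\mu)$. A mixed Nash equilibrium (MNE) is a saddle point, among measures of finite relative entropy, of

$$F(\nu,\mu)+\sigma_\nu\operatorname{KL}(\nu|\xi)-\sigma_\mu\operatorname{KL}(\mu|\rho).$$

The flow is

$$\dot\nu_t=\alpha_\nu(\Psi[\nu_t,\mu_t]-\nu_t),\qquad\dot\mu_t=\alpha_\mu(\Phi[\nu_t,\mu_t]-\mu_t),\tag{5}$$

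where $\Psi\propto\exp(-\sigma_\nu^{-1}\frac{\delta F}{\delta\nu})\,\xi$ and $\Phi\propto\exp(\sigma_\mu^{-1}\frac{\delta F}{\delta\mu})\,\rho$.

**Assumption 3.1.** The game has at most $n$ states and mixes in $T$ steps under every pair of stationary policies. Moreover, $|c|,|f|,|\bar f|\le1$ and $\xi,\rho\in\mathcal P_1(\mathbb R^d)$.

**Theorem 3.2 (Threshold for Markov games).** Let $\alpha_\nu,\alpha_\mu>0$ be arbitrary, and let $\Lambda$ be as in (4).

(i) If Assumption 3.1 holds and $\min\{\sigma_\nu,\sigma_\mu\}>(1+2\tau_1+2\tau_2)\Lambda$, there is a unique MNE. From every initial pair with finite first moments, (5) converges to it exponentially fast in total variation and in $\mathcal W_1$.

(ii) If $\sigma_\nu<\Lambda-\tau_1H$ or $\sigma_\mu<\Lambda-\tau_2H$, then in some game satisfying Assumption 3.1, the flow fails to converge to an MNE from a non-empty open set of initial pairs.

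## A Proofs of the main results in Section 2

The lemmas used below are proved in Appendices C and D, independently of this appendix.

**Proof of Theorem 2.3.** Put $\kappa:=(1+2\tau)\Lambda$. The letter $K$ denotes finite constants independent of $t$.

Up to an additive constant, the flat derivative of $F$ is $G_\nu(\theta):=D\mathcal V_\tau(f_\nu)[f(\theta,\cdot,\cdot)]$. By Lemma C.1, the map $\nu\mapsto G_\nu$ is bounded and continuously differentiable, with bounded derivative, from total variation to the supremum norm. Hence $\Psi_\sigma[\nu]$ has a $\xi$-density bounded above and below, uniformly in $\nu$, and

$$|\Psi_\sigma[\nu]-\Psi_\sigma[\nu']|\le K\|\nu-\nu'\|\,\xi.\tag{6}$$

Picard iteration gives a unique global solution of (2), which is $C^1$ in total variation.

*Step 1: Convergence to a fixed point.* Define

$$\tilde\nu_t:=\nu_t-e^{-\alpha t}(\nu_0-\xi)=e^{-\alpha t}\xi+\int_0^t\alpha e^{-\alpha(t-s)}\Psi_\sigma[\nu_s]\,\mathrm ds,\qquad h_t:=\Psi_\sigma[\nu_t]-\tilde\nu_t.$$

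Then $\partial_t\tilde\nu_t=\alpha h_t$ and $\dot\nu_t=\alpha h_t-\alpha e^{-\alpha t}(\nu_0-\xi)$. The $\xi$-densities of $\tilde\nu_t$ and $\Psi_\sigma[\nu_t]$ are bounded above and below and are $C^1$ in the supremum norm. We may therefore differentiate

$$E_t:=\operatorname{KL}(\tilde\nu_t|\Psi_\sigma[\nu_t])=\operatorname{KL}(\tilde\nu_t|\xi)+\frac1\sigma\int G_{\nu_t}\,\mathrm d\tilde\nu_t+\log\int e^{-G_{\nu_t}/\sigma}\,\mathrm d\xi.$$

With $J_t:=E_t+\operatorname{KL}(\Psi_\sigma[\nu_t]|\tilde\nu_t)$, this gives

$$\dot E_t=-\alpha J_t-\frac1\sigma D^2\mathcal V_\tau(f_{\nu_t})[f_{h_t},f_{\dot\nu_t}].\tag{7}$$

Pinsker's inequality gives $\|f_{h_t}\|_\infty^2\le\|h_t\|^2\le J_t$. Together with (10), this yields

$$\dot E_t\le-\alpha\omega J_t+Ke^{-\alpha t}\le-\alpha\omega E_t+Ke^{-\alpha t}.$$

The one-state example (8) below shows that $\Lambda>0$, so $0<\omega<1$. By Grönwall's lemma, $E_t\le Ke^{-\alpha\omega t}$. Hence $\|\dot\nu_t\|\le Ke^{-\alpha\omega t/2}$, and $\nu_t$ converges in total variation at that rate. By (2) and (6), its limit $\nu^*$ is a fixed point.

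*Step 2: Every fixed point is the unique minimizer.* If $\nu^*$ is a fixed point and $\operatorname{KL}(\nu|\xi)<\infty$, then

$$\sigma\operatorname{KL}(\nu|\xi)-\sigma\operatorname{KL}(\nu^*|\xi)=\sigma\operatorname{KL}(\nu|\nu^*)-\int G_{\nu^*}\,\mathrm d(\nu-\nu^*).$$

Taylor's formula and (10) give

$$F(\nu)-F(\nu^*)\ge\int G_{\nu^*}\,\mathrm d(\nu-\nu^*)-\frac\kappa2\|\nu-\nu^*\|^2.$$

Adding these and applying Pinsker's inequality, we obtain $F^\sigma(\nu)-F^\sigma(\nu^*)\ge(\sigma-\kappa)\operatorname{KL}(\nu|\nu^*)$.

*Step 3: Convergence in $\mathcal W_1$.* Test Duhamel's formula against $1$-Lipschitz functions vanishing at the origin. By (6),

$$\mathcal W_1(\nu_t,\nu^*)\le e^{-\alpha t}\mathcal W_1(\nu_0,\nu^*)+K\int|\theta|\,\mathrm d\xi\int_0^t\alpha e^{-\alpha(t-s)}\|\nu_s-\nu^*\|\,\mathrm ds.$$

This completes the proof of (i).

*Step 4: Traps.* Since $\ell^0=0$, formula (9) gives $D^2\mathcal V_\tau(0)[g,g]\le D^2\mathcal V_0(0)[g,g]+\tau H$ for $|g|\le1$. If $\sigma<\Lambda-\tau H$, some MDP and some $g$ make this smaller than $-\sigma$. Lemma D.1 with $\varphi=0$ proves (ii). ∎

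**Proof of Theorem 2.4.** The upper bound follows from Theorem 2.3 and Lemma C.4. By Lemma D.1, the lower bound follows once we find an admissible MDP and functions with $|\varphi|+|g|\le1$ such that

$$D^2\mathcal V_\tau(\varphi)[g,g]\le-(1+\tau)HR/C.$$

*Step 1: One state.* Take $A=\{\pm1\}$, $c(a)=a$ and $\eta(a)\propto e^{x_0a}$. With $y=\tanh(m+x_0)$, direct differentiation gives

$$\frac{\mathrm d^2}{\mathrm dm^2}\mathcal V_\tau(ma)=H(1-y^2)\big(-2y+\tau(1-2my)\big).\tag{8}$$

Choose $x_0$ so that $y=5/6$ at $m=3/4$. For $\varphi=3a/4$ and $g=a/4$, the curvature is

$$-\frac{11H}{576}\Big(\frac53+\frac\tau4\Big)\le-\frac{(1+\tau)H}{210}.$$

This suffices whenever $R$ is bounded by a universal constant.

*Step 2: Restarts.* Let $\delta':=\delta(1-1/T)$ and $H':=(1-\delta')^{-1}$, so that $H'\ge\frac12\min\{H,T\}$. Given an MDP with kernel $P'$ and discount factor $\delta'$, consider the kernel

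$$P:=(1-1/T)P'+\gamma/T$$

with discount factor $\delta$. It mixes in $T$ steps, because $2(1-1/T)^T\le1$.

For every policy, the Bellman equations give $V=V'+(\delta H'/T)V(\gamma)$. Integrating against $\gamma$, we obtain $V(\gamma)=(H/H')V'(\gamma)$.

By Lemma C.5, there is $C_0\ge1$ such that the chain with $k\ge2$ states and horizon $H'\ge C_0k^2$ has curvature at most $-k^2H'/2$. By Step 1 we may assume $R\ge640C_0$. Take $k:=\lfloor\sqrt{R/(2C_0)}\rfloor$. Then

$$k\le n,\qquad C_0k^2\le H',\qquad k^2\ge R/(8C_0)\ge80.$$

The restarted chain satisfies Assumption 2.1, has a state cost $c(s)\in\{\pm1\}$, and obeys $D^2\mathcal V_0(0)[g,g]\le-k^2H/2$ with $|g|\le1$.

*Step 3: The factor $1+\tau$.* Append to each action a sign $e$ that is independent and uniform under $\eta$ and affects neither costs nor transitions. Put $\varphi(s,a,e):=\frac e2\mathbf 1_{\{c(s)=1\}}$.

Along $\varphi+mg/2$, the policy is a product over the two coordinates. The entropy of the new coordinate adds $\tau\chi(1+c(s))/2$ to the cost, where

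$$\chi=\tfrac12\tanh\tfrac12-\log\cosh\tfrac12>\tfrac1{10}.$$

By (9), the entropy of the old coordinate contributes at most $\tau H/4$ to the second derivative at $m=0$. Since $k^2\ge80$,

$$D^2\mathcal V_\tau(\varphi)[g/2,g/2]\le\frac14\Big(-\Big(1+\frac\tau{20}\Big)\frac{k^2H}2+\tau H\Big)\le-\frac{(1+\tau)k^2H}{320}.$$

As $|\varphi|+|g/2|\le1$ and $k^2\ge R/(8C_0)$, the proof is complete. ∎

**Proof of Theorem 2.5.** Here $\sigma_c=\Lambda$. Part (i) follows from Lemmas C.4 and C.5. For $n=1$, use (8) at $m=0$ with $y=1/\sqrt3$. We turn to (ii).

*Step 1: Upper bound.* By (9), $\Lambda\le\sum_{k\ge1}\delta^{k-1}b_k$, with $b_k$ as in Lemma C.3. Since $\sum_{k\ge1}k\delta^{k-1}=H^2$, that lemma gives $\limsup\Lambda/H^2\le\kappa_\infty$.

*Step 2: A counter and a coarse clock.* Choose integers $L\to\infty$ slowly enough that

$$L\le H,\qquad(2L\sqrt H+1)(L^2+1)\le n.$$

The states are the integer pairs $(x,y)$ with $|x|\le L\sqrt H$ and $0\le y\le L^2$, and the initial state is $(0,0)$. Let $\eta$ be uniform on $\{\pm1\}$ and let $g(s,a)=a$.

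Action $a$ moves $x$ to $x+a$. Independently, $y$ increases by one with probability $L/H$. A move of either coordinate out of its range is suppressed. The cost is

$$c(x,y):=-\operatorname{sgn}(x^2/H-y/L).$$

At $\varphi=0$, the martingale $M_k$ of Appendix C is a simple random walk, and $N_k=M_k^2-k$. Since the cost depends only on the state, (9) becomes

$$\frac{D^2\mathcal V_0(0)[g,g]}{H^2}=\int_0^\infty\delta^{k}\,\mathbb E\Big[c(s_k)\frac{M_k^2-k}H\Big]\Big|_{k=\lfloor tH\rfloor}\,\mathrm dt.$$

Fix $t>0$ and let $k=\lfloor tH\rfloor$. Kolmogorov's inequality gives $\mathbb P(x_k=M_k)\to1$, and Chebyshev's inequality gives $y_k/L\to t$ in probability. Moreover, $M_k/\sqrt H$ converges in law to $\sqrt t\,Z$, with $Z$ standard normal, and its fourth moments are bounded.

The integrand therefore tends to $-te^{-t}\,\mathbb E|Z^2-1|=-\kappa_\infty te^{-t}$. It is dominated by $2te^{1-t}$, so the integral tends to $-\kappa_\infty$. ∎

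**Proof of Corollary 2.6.** Choose an MDP and $|g|\le1$ such that $u(m):=\mathcal V_0(mg)$ satisfies $u''(0)<-(1-\varepsilon/4)\Lambda$. Theorem 2.4 gives $\Lambda\ge HR/C$. By Lemma C.4, there is then $C_1\ge1$ with

$$|u'|\le C_1\Lambda,\qquad|u'''|\le C_1\Lambda\sqrt R.$$

Set $r:=\varepsilon/(4C_1\sqrt R)$ and $q:=\varepsilon\Lambda/4$. On $[-r,r]$ we have $u''<-(1-\varepsilon/2)\Lambda$.

By (11), we can choose $\beta$, depending only on $\varepsilon$, such that $I_\beta''\le(1-\varepsilon/4)^{-1}$ on $[-\varepsilon/4,\varepsilon/4]$. Then $\sigma I_\beta''\le(1-3\varepsilon/4)\Lambda$ there, so $u''+\sigma I_\beta''<-q$ on $[-r,r]$.

Lemma D.1 gives a trap of depth $2qr^2\ge\varepsilon^3H/C$. The activation is $\beta$-Lipschitz. The tilt satisfies $|\lambda|/\sigma\le(C_1+1)/(1-\varepsilon)$, which bounds the first moment of $\xi$. ∎

**Proof of Theorem 2.7.** By Håstad's theorem [9], it is NP-hard to distinguish satisfiable 3-CNF formulas, with three distinct variables per clause, from those in which every assignment violates at least a tenth of the clauses.

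Given such a formula in $d$ variables, choose an odd integer $B$, polynomial in $d$, such that

$$H:=6B\ge\max\{7200(1+\tau),(14400d)^{1/\varepsilon}\}.$$

Put $\sigma:=H^2/(14400d)$, so that $\sigma\ge H^{2-\varepsilon}$.

The MDP starts by drawing a uniformly random clause. For each of its three variables $i$, it runs $B$ steps with activation $\tanh(a\theta_i)$ and records the majority action. It then enters an absorbing state with activation $0$. That state has cost $1$ if the three majorities violate the clause. All other costs vanish, and $\eta$ is uniform.

A state stores the clause, the time, the current sum and the earlier majorities, so there are polynomially many states. Note that $\delta^{3B}\ge1/2$.

*Step 1: Formulas far from satisfiable.* Under any $\nu$, the three majorities are independent. The law of the majority for variable $i$ depends only on $\int\tanh\theta_i\,\mathrm d\nu$. They are therefore distributed as three coordinates of one random assignment that is independent of the clause. Both entropy terms are non-negative, so $F^\sigma(\nu)\ge H/20$.

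*Step 2: Satisfiable formulas.* Let $x\in\{\pm1\}^d$ be a satisfying assignment. Take $\nu=\mathcal N(zx,I_d)$ with $z:=\sqrt{48/B}\le1/5$, and put $y(z):=\mathbb E\tanh(z+Z)$. From $\cosh w\le e^{w^2/2}$ we get

$$3^{-1/2}e^{-z^2/3}\le y'(z)\le1.$$

Hence $0.56z\le y\le z$ and $\tanh y\ge z/2$. By Hoeffding's inequality, each majority differs from $x_i$ with probability at most $e^{-Bz^2/8}=e^{-6}$. Each of the first $3B$ steps has relative entropy $y\tanh y-\log\cosh y\le z^2/2$. Thus

$$F^\sigma(\nu)\le3e^{-6}H+72\tau+\frac{\sigma dz^2}2\le\frac{3H}{100}.$$

The two cases differ by at least $H/50$, so an approximation within $H/200$ distinguishes them. ∎

## B Proof of the main result in Section 3

**Proof of Theorem 3.2.** Put $\kappa:=(1+2\tau_1+2\tau_2)\Lambda$. The proof of Lemma C.1 also shows that $\mathcal V$ is jointly smooth, with derivatives bounded on bounded sets.

*Step 1: Curvature.* Fix $\psi$ with $|\psi|\le1$ and average over the second player's action. The first player then faces an MDP with at most $n$ states, which mixes in $T$ steps and has cost bounded by $1+2\tau_2$. By (10), and by the same argument for the other player,

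$$D_{11}^2\mathcal V[g,g]\ge-\kappa\|g\|_\infty^2,\qquad D_{22}^2\mathcal V[g,g]\le\kappa\|g\|_\infty^2$$

whenever $|\varphi|,|\psi|\le1$.

*Step 2: A weighted Lyapunov function.* Define $h_i,E_i,J_i$ for players $i=1,2$ as in the proof of Theorem 2.3, each with that player's learning rate and reference measure. Let $\underline\alpha:=\min\{\alpha_\nu,\alpha_\mu\}$ and $X:=D^2_{12}\mathcal V[f_{h_1},\bar f_{h_2}]$. The computation leading to (7) gives

$$\sigma_\nu\dot E_1\le-\alpha_\nu(\sigma_\nu-\kappa)J_1-\alpha_\mu X+Ke^{-\underline\alpha t},$$

$$\sigma_\mu\dot E_2\le-\alpha_\mu(\sigma_\mu-\kappa)J_2+\alpha_\nu X+Ke^{-\underline\alpha t}.$$

The terms in $X$ cancel in $\mathcal E:=\alpha_\nu\sigma_\nu E_1+\alpha_\mu\sigma_\mu E_2$. Hence $\dot{\mathcal E}\le-\omega\mathcal E+Ke^{-\underline\alpha t}$, where

$$\omega:=\min\{\alpha_\nu(1-\kappa/\sigma_\nu),\ \alpha_\mu(1-\kappa/\sigma_\mu)\}\in(0,\underline\alpha).$$

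As in Steps 1 and 3 of that proof, the flow converges exponentially in both distances to a fixed point $(\nu^*,\mu^*)$. By Step 2 of that proof, each component is the unique optimal reply to the other, so the pair is an MNE.

If $(\nu',\mu')$ is another saddle point, then $(\nu',\mu^*)$ and $(\nu^*,\mu')$ are saddle points too. Hence $(\nu',\mu')=(\nu^*,\mu^*)$.

*Step 3: Sharpness.* Let the player with too little regularization face an instance from Theorem 2.3(ii), with the sign of the cost reversed if that player maximizes. Give the other player zero activation and no influence on costs or transitions. A flow started in the trap stays in it, and no point of the trap is an optimal reply. ∎

## C Auxiliary results for MDPs

Given $\varphi$ and $g$, let $\bar g(s,a):=g(s,a)-\int g(s,a')\pi^\varphi(\mathrm da'|s)$, and let $v(s)$ be the variance of $g(s,\cdot)$ under $\pi^\varphi(\cdot|s)$. Put

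$$M_k:=\sum_{j<k}\bar g(s_j,a_j),\qquad\langle M\rangle_k:=\sum_{j<k}v(s_j),\qquad N_k:=M_k^2-\langle M\rangle_k.$$

Both $M$ and $N$ are martingales under $\mathbb E^\varphi$. If $|g|\le1$, then $|\bar g|\le2$ and $v\le1$, so $\mathbb E|M_k|\le\sqrt k$ and $\mathbb E|N_k|\le2k$.

**Lemma C.1 (Second derivative of the value).** For any bounded cost, $\mathcal V_\tau$ is smooth on $B_b(S\times A)$, with derivatives bounded on bounded sets, and

$$D^2\mathcal V_\tau(\varphi)[g,g]=\sum_{k\ge0}\delta^k\,\mathbb E^\varphi\big[(c+\tau\ell^\varphi)(s_k,a_k)N_{k+1}+\tau v(s_k)\big].\tag{9}$$

If the MDP has at most $n$ states and mixes in $T$ steps, and $|\varphi|\le1$, then

$$D^2\mathcal V_\tau(\varphi)[g,g]\ge-(\|c\|_\infty+2\tau)\Lambda\|g\|_\infty^2.\tag{10}$$

*Proof.* The $k$-th term of $\mathcal V_\tau$ is

$$\delta^k\,\mathbb E^0\Big[\exp\Big(\sum_{j\le k}\ell^\varphi(s_j,a_j)\Big)(c+\tau\ell^\varphi)(s_k,a_k)\Big].$$

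It is smooth, and its $p$-th derivative is $O(\delta^k(k+1)^p)$ on bounded sets. We may therefore differentiate term by term. The derivatives are expectations of expressions multilinear in the directions, so by Fubini's theorem they commute with integration in $\theta$.

The first two derivatives of $\ell^\varphi$ in direction $g$ are $\bar g$ and $-v$. Differentiating the likelihood once or twice thus multiplies it by $M_{k+1}$ or $N_{k+1}$. The product rule and the identity $\mathbb E^\varphi[M_{k+1}\bar g(s_k,a_k)]=\mathbb E^\varphi v(s_k)$ give (9).

For (10), we use the representation of probability kernels on Polish spaces [11, Lemma 3.22]. It provides a measurable map $\mathsf a:S\times[0,1]\to A$ such that $\mathsf a(s,U)$ has law $\pi^\varphi(\cdot|s)$ for uniform $U$.

Relabel the actions by this map, take Lebesgue measure as the new $\eta$, and use the fixed cost $c+\tau\ell^\varphi$. The new MDP has the same states and still mixes in $T$ steps. Its cost is bounded by $\|c\|_\infty+2\tau$. The part of (9) containing $N_{k+1}$ equals $D^2\mathcal V_0(0)$ for this MDP, in the relabelled direction $g$. The remaining part is non-negative. Now apply (4) and homogeneity in the cost and the direction. ∎

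**Lemma C.2 (A finite MDP is a softmax bandit).** Let $S$ be finite. For $\mathbf a\in A^S$, let $P_{\mathbf a}$ and $V^{\mathbf a}$ be the transition matrix and the unregularized value of the deterministic policy $\mathbf a$. Then

$$\mathcal V_0(\varphi)=\frac{\int V^{\mathbf a}(\gamma)\,e^{\sum_s\varphi(s,a_s)}\,\hat\eta(\mathrm d\mathbf a)}{\int e^{\sum_s\varphi(s,a_s)}\,\hat\eta(\mathrm d\mathbf a)},\qquad\hat\eta(\mathrm d\mathbf a):=\det(I-\delta P_{\mathbf a})\prod_s\eta(\mathrm da_s),$$

and $\hat\eta$ is a finite positive measure.

*Proof.* By Cramer's rule, $V^\pi(s)$ is a ratio of two determinants. The denominator is $\det(I-\delta P_\pi)$. In the numerator, column $s$ is replaced by the vector of mean costs.

In both matrices, row $s'$ is the $\pi(\cdot|s')$-average of the corresponding rows for single actions. By multilinearity, each determinant is the average of its deterministic counterpart under $\prod_{s'}\pi(\mathrm da_{s'}|s')$. For $\pi=\pi^\varphi$, the softmax normalizations cancel in the ratio. Integrating over $s\sim\gamma$ gives the formula.

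Finally, $\det(I-xP_{\mathbf a})$ equals $1$ at $x=0$ and does not vanish for $x\in[0,1)$. It is therefore positive, and it is at most $2^{|S|}$. ∎

**Lemma C.3 (Two moment inequalities).**

(a) If $|Y|\le1$, then $\mathbb E\big|(Y-\mathbb EY)^2-\operatorname{Var}Y\big|\le\kappa_0$.

(b) Let $b_k$ be the supremum of $\mathbb E|M_k^2-\langle M\rangle_k|$ over martingales started at zero, with increments bounded by $2$ and conditional variances bounded by $1$. Then $b_k\le2k$ and $\limsup_kb_k/k\le\mathbb E|Z^2-1|=\kappa_\infty$.

*Proof.* (a) Let $\mathcal A:=\{(Y-\mathbb EY)^2>\operatorname{Var}Y\}$ and $z:=1-2\mathbb P(\mathcal A)$. We may assume $|z|<1$. Let $m_1,m_2$ and $v_1,v_2$ be the means and variances of $Y$ conditional on $\mathcal A$ and on its complement. The quantity to be bounded equals

$$2\operatorname{Cov}\big(\mathbf 1_{\mathcal A},(Y-\mathbb EY)^2\big)=\frac{1-z^2}2\big(v_1-v_2+z(m_1-m_2)^2\big).$$

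If $z\le0$, this is at most $1/2$. Otherwise put $y:=1+|m_1|\le2$. Since $v_1\le1-m_1^2$ and $|m_1-m_2|\le y$, the last bracket is at most $2y-(1-z)y^2$.

For $z\le1/2$, this expression is at most $1/(1-z)$, which gives the bound $(1+z)/2\le3/4<\kappa_0$. For $z>1/2$, it is increasing on $y\le2$ and so is at most $4z$. This gives the bound $2z(1-z^2)\le\kappa_0$.

(b) The first claim follows from $\mathbb EM_k^2=\mathbb E\langle M\rangle_k\le k$. For the second, extend $M$ by $k$ further increments $\pm\sqrt{1-\langle M\rangle_k/k}$ with independent fair signs. Then $\langle M\rangle_{2k}=k$. Put $Y_k:=M_{2k}/\sqrt k$. Since $M^2-\langle M\rangle$ is a martingale and $\mathbb EY_k^2=1$,

$$\frac1k\mathbb E|M_k^2-\langle M\rangle_k|\le\mathbb E|Y_k^2-1|=2\,\mathbb E(1-Y_k^2)_+.$$

The martingale central limit theorem [12, Theorem 35.12] applies to any array of martingale differences whose uniform bound tends to zero and whose conditional variances sum to one in each row. It shows that $Y_k$ converges in law to $Z$, whichever martingale is chosen for each $k$. The right-hand side therefore tends to

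$$2\,\mathbb E(1-Z^2)_+=\frac{4e^{-1/2}}{\sqrt{2\pi}}=\kappa_\infty.\qquad∎$$

**Lemma C.4 (Upper bounds).** Under Assumption 2.1, let $|g|\le1$ and $u(m):=\mathcal V_0(mg)$. Then

$$|u^{(p)}|\le CH\min\{H,n^2\}^{p/2}\quad(p=1,3),\qquad\Lambda\le\min\{2H^2,\ \kappa_0n^2H,\ 29TH\}.$$

*Proof. Step 1: The horizon.* The first three derivatives of the likelihood of $k$ steps multiply it by

$$M_k,\qquad N_k,\qquad M_k^3-3M_k\langle M\rangle_k-\sum_{j<k}\mathbb E[\bar g(s_j,a_j)^3\mid s_j].$$

Their $L^1$ norms are at most $\sqrt k$, $2k$ and $Ck^{3/2}$, the last by the Azuma–Hoeffding inequality. Summing against $\delta^{k-1}$ gives $|u'|\le CH^{3/2}$, $|u''|\le2H^2$ and $|u'''|\le CH^{5/2}$.

*Step 2: The number of states.* By Lemma C.2, $u$ is the value of a one-step problem with cost bounded by $H$. Its direction is $\sum_sg(s,a_s)$, which is bounded by $n$. The formulas of Step 1 with $k=1$ give $|u^{(p)}|\le CHn^p$, and Lemma C.3(a) gives $|u''|\le\kappa_0n^2H$.

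*Step 3: The mixing time.* By Step 1, we may assume $T\le H$. As a function of the initial state, the value satisfies

$$V=r+\delta^TQV,$$

where $Q$ is the $T$-step kernel and $r$ is the discounted cost of the first $T$ steps. Primes denote derivatives in $m$. Put $[w]:=\inf_{x\in\mathbb R}\|w-x\|_\infty$.

Mixing gives $[Qw]\le[w]/2$. Step 1 gives $|r|\le T$, $|r'|\le T^{3/2}$ and $|r''|\le2T^2$. Since $Q'$ and $Q''$ annihilate constants, it also gives $|Q'w|\le\sqrt T[w]$ and $|Q''w|\le2T[w]$.

The equation and its first derivative now yield $[V]\le2T$ and $[V']\le6T^{3/2}$. Its second derivative yields

$$(1-\delta^T)\|V''\|_\infty\le2T^2+2T[V]+2\sqrt T[V']\le18T^2.$$

Since $1-\delta^T\ge(1-e^{-1})T/H$, we conclude that $\|V''\|_\infty\le29TH$. ∎

**Lemma C.5 (A chain with sticky ends).** Let $n\ge2$ and $n^2\le H$. There are an MDP with $n$ states and a state cost $c(s)\in\{\pm1\}$, and a function $|g|\le1$, such that

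$$D^2\mathcal V_0(0)[g,g]\le-\big(\kappa_0-C(n^2/H)^{1/6}\big)n^2H.$$

*Proof.* Put $\epsilon:=H^{-1/2}\le1/n$, and define $x_0$ by $\tanh x_0=1/\sqrt3$, so that $\tanh''(x_0)=-\kappa_0$. Let $S=\{1,\dots,n\}$, let $\gamma$ be the point mass at $1$, and let $\eta$ be uniform on $[0,1]$. Set

$$p_1=\epsilon,\qquad p_n=1-e^{-2x_0}\epsilon,\qquad p_s=\tfrac12\quad(1<s<n).$$

Let $g(s,a)=1$ for $a<p_s$, and $g(s,a)=-1$ otherwise. The chain moves to $s+g(s,a)$ if that is a state, and otherwise stays at $s$. The cost is $1$ at state $n$ and $-1$ elsewhere.

Define $U(x):=\mathcal V_0(xg/n)/H$. All estimates below hold with universal constants for $|x|\le1$.

*Step 1: The stationary law.* With $z:=e^{2x/n}$, the probability of $g=1$ at state $s$ is $q_s=p_sz/(p_sz+1-p_s)$. Define reversible weights by $w_1=1$ and

$$j_s:=w_sq_s=w_{s+1}(1-q_{s+1})\qquad(1\le s<n).$$

Since $q_s/(1-q_s)=z$ at interior states, $j_s=q_1z^{s-1}$. This is bounded above and below by constant multiples of $\epsilon$. Interior states therefore have weight $w_s=j_{s-1}+j_s=O(\epsilon)$, whereas

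$$w_n=\frac{q_1z^{n-2}}{1-q_n}=e^{2(x+x_0)}(1+O(\epsilon)).$$

The stationary mean of $c$ is thus $\tanh(x+x_0)+O(n\epsilon)$.

*Step 2: The discounted value.* Let $\zeta$ be the hitting time of state $1$. The birth–death formula gives

$$\mathbb E_s\zeta=\sum_{i<s}\frac1{j_i}\sum_{l>i}w_l=O(n/\epsilon).$$

By the strong Markov property,

$$|V(s)-V(1)|\le\mathbb E_s\zeta+H\,\mathbb E_s(1-\delta^\zeta)\le2\,\mathbb E_s\zeta.$$

The stationary mean of $V/H$ equals that of $c$. Consequently,

$$U(x)=\tanh(x+x_0)+O\Big(n\epsilon+\frac n{\epsilon H}\Big)=\tanh(x+x_0)+O(n/\sqrt H).$$

*Step 3: The curvature.* Lemma C.4 gives $|U'''|\le C$. Comparing second differences with step $y\in(0,1]$, we obtain

$$|U''(0)+\kappa_0|\le C\big(y+y^{-2}n/\sqrt H\big).$$

Taking $y=(n/\sqrt H)^{1/3}$ proves the lemma. ∎

## D An auxiliary result for the Best Response flow

Let $\mathcal N$ be the standard Gaussian measure on $\mathbb R$. For $\beta>0$, put

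$$\phi_\beta(\theta):=\tanh(\beta\theta),\qquad m(\nu):=\int\phi_\beta\,\mathrm d\nu,\qquad\Gamma_\beta(z):=\log\int e^{z\phi_\beta}\,\mathrm d\mathcal N.$$

The function $\Gamma_\beta'$ is an odd increasing bijection from $\mathbb R$ onto $(-1,1)$. By the Gibbs variational principle,

$$I_\beta(m):=\min\{\operatorname{KL}(\nu|\mathcal N):m(\nu)=m\}$$

is attained at an exponential tilt of $\mathcal N$, and $I_\beta'=(\Gamma_\beta')^{-1}$.

As $\beta\to\infty$, the law of $\phi_\beta$ under $\mathcal N$ tends to that of a fair sign. Hence $\Gamma_\beta$ converges to $\log\cosh$ locally uniformly, together with its derivatives, and

$$I_\beta''(m)\longrightarrow\frac1{1-m^2}\qquad\text{locally uniformly on }(-1,1).\tag{11}$$

**Lemma D.1 (From curvature to a trap).** Fix an MDP and functions with $|\varphi|+|g|\le1$. Let $u(m):=\mathcal V_\tau(\varphi+mg)$. Suppose that, for some $q>0$ and $r\in(0,1)$,

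$$u''+\sigma I_\beta''<-q\quad\text{on }[-r,r].$$

Then, for one of the two values $\lambda=u'(0)\pm qr$, the choice

$$f(\theta,s,a):=\varphi(s,a)+\phi_\beta(\theta)g(s,a),\qquad\xi\propto e^{\lambda\phi_\beta/\sigma}\mathcal N$$

has a trap of depth $2qr^2$. Suitable $\beta,q,r$ exist whenever $u''(0)<-\sigma$.

*Proof.* We have $|f|\le1$ and $F(\nu)=u(m(\nu))$. Up to a constant independent of $m$, the minimum of $F^\sigma$ on $\{m(\nu)=m\}$ is

$$W_\lambda(m):=u(m)+\sigma I_\beta(m)-\lambda m.$$

*Step 1: Two invariant sets.* Along (2), the quantity $m_t:=m(\nu_t)$ solves the closed equation

$$\dot m_t=\alpha\Big(\Gamma_\beta'\Big(\frac{\lambda-u'(m_t)}\sigma\Big)-m_t\Big).$$

Its right-hand side has the sign of $-W_\lambda'(m_t)$. For both values of $\lambda$ we have $|W_\lambda'(0)|=qr$, so the hypothesis gives $W_\lambda'(r)<0<W_\lambda'(-r)$.

The sets $\{m(\nu)\ge r\}$ and $\{m(\nu)\le-r\}$ are therefore invariant. They are $\mathcal W_1$-closed with non-empty interior, because $\phi_\beta$ is Lipschitz with range $(-1,1)$.

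*Step 2: One of them is suboptimal.* Consider

$$\Delta(\lambda):=\inf_{m\le-r}W_\lambda(m)-\inf_{m\ge r}W_\lambda(m).$$

Increasing $\lambda$ by $2qr$ raises the first infimum by at least $2qr^2$ and lowers the second by at least $2qr^2$. Hence $|\Delta(\lambda)|\ge2qr^2$ for one of the two values of $\lambda$. For that value, the invariant set with the larger infimum is a trap of depth $2qr^2$.

The last assertion of the lemma follows from (11) and continuity. ∎
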